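# Globally Optimal Autonomous Spectrum Balancing on Reciprocal Channels with Matched Prices and Capped Bit Loading

Claude

*Autonomous unpublished manuscript*

***Abstract*— Autonomous spectrum balancing (ASB) replaces message passing among DSL modems by static power prices derived from a reference line. It performs well in simulation, but its analysis establishes convergence rather than optimality. This paper gives an autonomous algorithm that reaches a global optimum. It requires reciprocal crosstalk, as in the standard DSL model, prices matched to the channel, and bit caps that keep any one line from dominating a tone. For any number of lines and tones, parallel updates then attain every feasible vector of target rates at the least total price. A local test can certify that the caps cost nothing. Conversely, with at least four lines sharing enough tones, reciprocity and matched prices are necessary for a deterministic autonomous algorithm whose rest points are optimal on an open set of channels. For upstream DSL with equal receiver noise and per-line power budgets, a training phase followed by power back-off attains the whole capped rate region within a gap per tone that depends only on a ratio of cable lengths.**

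## I. Overview

Modems in a DSL binder treat each other's signals as noise, and choosing their spectra jointly is NP-hard in general [7]. Huang, Cendrillon, Chiang and Moonen [1] asked whether the boundary of the rate region can be reached distributively. Their aim was *autonomous* operation, in which a modem uses only static parameters and the noise that it measures.

*Iterative waterfilling* (IW) is autonomous [3], but it seeks a selfish equilibrium. With target rates, its known convergence conditions require weak crosstalk [4]. ASB adds a price for the harm done to a reference line [1], [2]. Its waterfilling version, ASB-II, is proved in [1] to converge for fixed weights when all normalized crosstalk gains are below $1/(N-1)$, where $N$ is the number of lines. The evidence for its near-optimality is numerical. SCALE seeks stationary points by passing messages [6], and *optimal spectrum balancing* (OSB) is centralized and exponential in $N$ [5]. Tractable classes of channels are known [8], [9], but those results do not supply autonomous algorithms. On a single tone, the Foschini–Miljanic iteration is both autonomous and optimal [10]. There, however, no line has to decide how to divide its rate among tones.

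This paper proposes *reciprocal spectrum balancing* (RSB). It rests on the observation that, on a reciprocal channel with matched prices, the interference a line receives determines its marginal cost to the entire network. The results are as follows.

- Under bit caps, RSB converges from every starting point to the least expensive allocation that meets the targets, whenever one exists (Theorem 3). The near-far ratio and $N$ are unrestricted. A local test extends optimality beyond the caps (Theorem 5).
- For deterministic algorithms that rest only at optima on an open set of channels, reciprocity, matched prices and the RSB waterfilling law are forced on all but $2N-1$ of the tones that all $N\ge4$ lines share (Theorem 6). This generally excludes exact solutions under per-line budgets.
- Upstream, with equal receiver noise, per-line budgets can still be met with a loss per tone that is independent of $N$, relative to the capped rate region (Theorem 7).
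- The same analysis bounds the suboptimality of those ASB-II fixed points that obey the caps (Theorem 8).

Several ingredients have precedents. Convexity of the Perron root for positive semidefinite gains is known from [11], [12]. Matched prices make the network its own dual in the sense of uplink-downlink duality [13]. A water level that falls with the measured interference appears in [14], where convergence to an equilibrium is proved under a weak-interference condition. The converse uses indistinguishable environments, as in the theory of uncoupled dynamics [15]. Table I summarizes the comparison.

TABLE I. GUARANTEES OF POWER ALLOCATION ALGORITHMS

| Algorithm | Operation | Work per sweep | Solution sought | Reference |
|---|---|---|---|---|
| IW | Autonomous | $O(KN)$ | Equilibrium | [3], [4] |
| ASB-II | Autonomous | $O(KN)$ | Equilibrium | [1] |
| SCALE | Message passing | $O(KN^2)$ | Stationary point | [6] |
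| OSB | Centralized | Exponential in $N$ | Dual optimum of (4) | [5] |
| RSB | Autonomous | $O(KN)$ | Global optimum of (7) | this paper |

## II. System Model

We use the model of [1], with $N$ lines, $K$ tones and natural logarithms. Line $n$ transmits with power spectral density (PSD) $s_k^n\ge0$ on tone $k$ and obtains the loading

$$b_k^n(s)=\log\Big(1+\frac{s_k^n}{I_k^n}\Big),\qquad I_k^n=\sigma_k^n+\sum_{m\ne n}\alpha_k^{n,m}s_k^m. \tag{1}$$

The noise $\sigma_k^n>0$ and the crosstalk gains $\alpha_k^{n,m}\ge0$ are normalized by the direct gain and include the SINR gap. We set $\alpha_k^{n,n}=0$. The rate of line $n$ is $R^n=\sum_k b_k^n$, and $I_k^n/\sigma_k^n$ is its *noise rise*.

The channel is *reciprocal* if there are numbers $t_k^n>0$ with

$$t_k^n\alpha_k^{n,m}=t_k^m\alpha_k^{m,n}\qquad\text{for all }k,n,m. \tag{2}$$

For such a channel, fix numbers $d_k^n>0$ for which the symmetric matrices

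$$G_k=\operatorname{diag}(t_k)A_k,\qquad A_k=\alpha_k+\operatorname{diag}(d_k),$$

are positive semidefinite. Large enough values always work. The $d_k^n$ are parameters of the algorithm, and no self-interference is added to (1).

The standard far-end crosstalk model [16] has this structure. Let the lines be paths in a tree of uniform cable, all transmitting upstream or all downstream. Line $n$ runs from position $u_n$ to position $v_n$, where position is depth in the tree, signed to increase in the direction of transmission. Let $\ell_{n,m}$ be the length shared by lines $n$ and $m$, and write $\ell_n=\ell_{n,n}$. With attenuation $a_k$ and coupling constant $\kappa_k$,

$$\alpha_k^{n,m}=\kappa_k\ell_{n,m}e^{a_k(u_m-u_n)},\qquad t_k^n=\mu_ke^{2a_ku_n},\qquad d_k^n=\kappa_k\ell_n, \tag{3}$$

where the factors $\mu_k>0$ are arbitrary. The matrix $(\ell_{n,m})$ is the Gram matrix of the indicator functions of the paths, so $G_k$ is positive semidefinite. This covers mixed central office (CO) and remote terminal (RT) deployments. Both $t_k^n$ and $d_k^n$ depend only on cable constants and on line $n$ itself.

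## III. Spectrum Management Problem Formulation

The problem posed in [1] has a power budget for each line:

$$\max_{s\ge0}R^1\quad\text{s.t. } R^n\ge R^{n,\text{target}}\ (n>1),\qquad \sum_ks_k^n\le P^n\ (\text{all }n). \tag{4}$$

We return to (4) in Section VI. Our main problem instead charges static prices, as ASB-II does:

$$C(s)=\sum_kC_k(s),\qquad C_k(s)=\sum_n\pi_k^ns_k^n. \tag{5}$$

The prices are *matched* if $\pi_k^n=t_k^n\sigma_k^n$. Reciprocity and matched prices are assumed everywhere except in Section VI-A.

Matched prices have a physical meaning in two important cases. Upstream, with co-located receivers and equal receiver noise, $C_k$ is proportional to the crosstalk into a reference line that shares the same length with every line. Then $C$ is the linearized rate loss of that reference line, which is the penalty used by ASB-II. The free factors $\mu_k$ accommodate any reference noise spectrum. If instead the unnormalized cross gains are symmetric and the receiver noises are equal, $C$ can be taken to be the total transmit power.

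Fix $\delta\in(0,1/2)$, and choose bit caps $\bar b_k^n\ge0$ such that

$$\bar b_k^n=0\qquad\text{or}\qquad d_k^n\big(e^{\bar b_k^n}+1\big)\le1-2\delta. \tag{6}$$

Dropping indices, $d(e^b+1)=2d+ds/I$. In model (3), $ds$ is the crosstalk that a line would receive from an identical twin. For small $d$ and $\delta$, the largest permitted cap therefore says that a line's noise and crosstalk together exceed what one twin would cause. A line cannot use a tone on which $d\ge1/2$.

The problem to be solved is

$$\min_{s\ge0}C(s)\quad\text{s.t. } b^n(s)\in\mathcal B^n\ \text{ for all }n, \tag{7}$$

where each $\mathcal B^n$ is a nonempty compact convex subset of $\prod_k[0,\bar b_k^n]$. The *basic* set $\mathcal B^n$ consists of all capped loadings with $\sum_kb_k^n\ge R^{n,\text{target}}$. Problem (7) is in general nonconvex in $s$ and is coupled across lines and tones.

## IV. The RSB Algorithm

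### A. Local updates

Define

$$J_k^n(s)=I_k^n+d_k^ns_k^n,\qquad \theta_k^n(b)=\frac{e^b-1}{1+d_k^n(e^b-1)}. \tag{8}$$

Then $b_k^n(s)=b$ holds exactly when $s_k^n=\theta_k^n(b)J_k^n(s)$. In each iteration, line $n$ computes

$$\hat b^n=\arg\min_{b\in\mathcal B^n}\sum_kt_k^n(J_k^n)^2\,\theta_k^n(b_k),\qquad \hat s_k^n=\theta_k^n(\hat b_k^n)J_k^n. \tag{9}$$

Condition (6) makes this objective strictly convex, so the minimizer is unique.

**Algorithm 1** RSB, with a common step $0<\tau\le\delta/(N+1)$

```
repeat
    for all lines n in parallel
        measure I_k^n and form J_k^n on every tone
        compute ŝ^n from (9)
        s^n = (1 − τ) s^n + τ ŝ^n
    end
until convergence
```

No line needs the crosstalk gains, spectra or targets of any other line. For the basic sets, (9) is solved by bisection on one multiplier $w^n$. Each bisection step solves $tJ^2\theta'(b)=w^n$ on every tone and clips the result to $[0,\bar b]$. This equation is quadratic in $e^b$, so the step takes $O(K)$ operations per line.

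### B. Interpretation as waterfilling

At a fixed point, $J^2\theta'(b)=I(I+s)$. For the basic sets, every tone whose cap is slack therefore satisfies

$$s_k^n=\left[\frac{w^n}{\pi_k^n\,(I_k^n/\sigma_k^n)}-I_k^n\right]^+. \tag{10}$$

This is the frequency selective waterfilling of [1], with *the static price multiplied by the line's own noise rise*. The extra factor accounts for the power that all other lines must add in order to keep their rates.

## V. Convergence Analysis

### A. Convergence to the global optimum

Write $\langle x,y\rangle=\sum_kx_k^TG_ky_k$, and let $\|\cdot\|$ be the associated seminorm. Put $\mathcal B=\prod_n\mathcal B^n$ and

$$L(b,s)=\sum_{k,n}t_k^n\,\theta_k^n(b_k^n)\,J_k^n(s)^2-\|s\|^2,\qquad D(s)=\min_{b\in\mathcal B}L(b,s). \tag{11}$$

The minimum is attained at the loading $\hat b$ of (9). Also put $\eta(s)=\min_{k,n}\sigma_k^n/J_k^n(s)\in(0,1]$. The first lemma shows that $D$ is a lower bound on the optimal cost, and the second shows that RSB increases it.

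*Lemma 1:* For all $s,s'\ge0$, whether or not they obey the caps, $L(b(s),s)=C(s)$ and

$$L(b(s'),s)\le C(s')-\eta(s')\|s-s'\|^2. \tag{12}$$

Both statements also hold for each tone separately.

*Lemma 2:* Assume (6) and $0<\tau\le\delta/(N+1)$. For $s\ge0$ and $r=\hat s-s$,

$$D(s+\tau r)\ge D(s)+\tau\|r\|^2. \tag{13}$$

The lemmas are proved in Appendix A.

*Theorem 3:* Let the channel be reciprocal, the prices matched, and the caps as in (6). Run Algorithm 1 from any nonnegative PSDs.

(a) If (7) is feasible, it has a unique optimal solution $s^*$. This is the only fixed point of RSB, and the iterates converge to it.

(b) In that case, with $\eta=\eta(s^*)$, the gap $\Delta(s)=C(s^*)-D(s)$ satisfies $\Delta(s)\ge\eta\|s-s^*\|^2$. Every iteration multiplies it by at most $1-4\tau\eta^3/(N+4)^2$. From some iteration on, the factor is at most $1-\tau\eta/4$.

(c) If (7) is infeasible, the total power tends to infinity.

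For $0<c\le\infty$, let $\mathcal R(c)$ be the set of target vectors that a central controller can meet with a capped allocation of cost at most $c$.

*Corollary 4:* Under the hypotheses of Theorem 3, $\mathcal R(c)$ is convex. RSB with the basic sets attains each of its points, including those on its boundary, at cost at most $c$.

Both results are proved in Appendix B. The case $c=\infty$ extends the Foschini–Miljanic guarantee to many tones: if the targets can be met under the caps at any power, RSB meets them.

### B. Optimality beyond the caps

The threshold $d(e^b+1)=1$ behind (6) cannot be raised in general. Take two lines and two identical tones, with $t=\sigma=1$ and $\alpha^{1,2}=\alpha^{2,1}=d<1/2$. A tone costs $\Theta/(1-d\Theta)$, where $\Theta=\theta(b^1)+\theta(b^2)$. Give both lines the same SINR $\gamma\in(1/d-2,1/d)$ on both tones. This is achievable and satisfies (10), but $\theta$ is strictly concave there. If the lines shift a little rate between the tones in opposite directions, both tones become cheaper.

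The caps can nevertheless be shown to be harmless in a given instance, by a test that each line performs alone.

*Theorem 5:* In Theorem 3(a), take the basic sets and write $b^*=b(s^*)$. Let $b_{\max}\ge\max_{k,n}b_k^{*n}$. Suppose that, for all $k$ and $n$,

$$b_k^{*n}<\bar b_k^n,\qquad d_k^n\,e^{b_k^{*n}}\big(2+b_{\max}-b_k^{*n}\big)\le1. \tag{14}$$

Then $s^*$ minimizes $C$ over all allocations that meet the targets with loadings at most $b_{\max}$, including those that violate the caps.

The proof is in Appendix C. For a hardware limit of 15 bits, the second inequality holds whenever $d\le0.01$ and $I\ge15\,ds$. Thus it suffices that each line sees as much noise and crosstalk as fifteen twins would cause.

## VI. Performance Limits of Autonomous Algorithms

### A. Necessity of reciprocity and matched prices

Consider any deterministic algorithm in which each line has an internal state that determines its PSD and is updated from its own measurements $I^n$. The states are arbitrary, and the update rules may depend on all problem data except $\alpha$. A *rest point* is an allocation that is transmitted forever from some configuration of states. The algorithm is *exact* on a set $\mathcal U$ of channels if, on every channel in $\mathcal U$, all its rest points are optimal.

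An algorithm that converges to an optimum from every initial state is exact. In particular, RSB is exact for (7) on the channels satisfying (2) whose $G_k$ are positive definite, and this set is open among the channels satisfying (2).

Call a tone *shared* if every line transmits on it and no cap is tight there.

*Theorem 6:* Consider problem (4), or problem (7) with the basic sets and arbitrary positive prices. Let an algorithm be exact on a set $\mathcal U$ of channels with positive cross gains. Suppose that on some channel in $\mathcal U$ it has a rest point $s$ with at least $2N$ shared tones.

(a) If $N\ge3$, then $\mathcal U$ is not open in the space of all channels.

(b) Suppose that $N\ge4$ and that $\mathcal U$ is an open subset of the channels satisfying (2) for a fixed $t$. Then there are $w^n>0$ such that, on all shared tones but at most $2N-1$, some $c_k>0$ satisfies

$$s_k^n=\frac{w^n}{c_kt_k^nI_k^n}-I_k^n,\qquad c_kt_k^n\sigma_k^n=\begin{cases}\pi_k^n&\text{for (7)},\\ \lambda^n&\text{for (4)},\end{cases} \tag{15}$$

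for all $n$. Here the numbers $\lambda^n$ do not depend on $k$.

The proof is in Appendix D. Since $c_k$ can be absorbed into $t_k$, part (b) for problem (7) says that the prices on these tones are matched and that the rest point obeys (10).

For (4), condition (15) usually cannot hold. Upstream with equal receiver noise, $t_k^n\sigma_k^n$ is proportional to $e^{-a_k\ell_n}$. If two lines differ in length and the $a_k$ are distinct, (15) holds on at most one tone. An exact algorithm as in (b) then has no rest point with more than $2N$ shared tones. Yet there are instances in which every optimum shares all tones. This happens when single-user waterfilling uses every tone, the targets are close to the single-user capacities, and crosstalk is sufficiently weak.

The theorem lets the couplings vary independently across tones. It does not cover algorithms that never rest, or that are correct only from a prescribed initial state.

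### B. Per-line budgets within a constant gap

Consider model (3) upstream, with all receivers at the root and equal receiver noise, so that $u_n=-\ell_n$ and $\sigma_k^n=\nu_ke^{a_k\ell_n}$. Let $\ell_0$ be the smallest positive $\ell_{n,m}$.

*Theorem 7:* In this setting, suppose that the targets of all $N$ lines are met by some allocation obeying the budgets $P^n$ and the caps (6). Add the constraint $\sum_k\sigma_k^n(e^{b_k^n}-1)\le P^n$ to each basic set. Then RSB converges to an allocation $s^*$. The backed-off PSDs $s_k^{\circ n}=\sigma_k^n\big(e^{b_k^n(s^*)}-1\big)$ obey every budget and give

$$R^n(s^\circ)\ge R^{n,\text{target}}-K\log\Big(3+2\log\frac{\ell_n}{\ell_0}\Big).$$

The proof is in Appendix E. The gap does not depend on $N$, the budgets, the noise or the attenuation.

Here RSB serves as a training phase, and its iterates may exceed the budgets. They are bounded, however, so they can be transmitted with a sufficiently small common factor $\varepsilon$. Each receiver then recovers $I=\sigma+(I_{\text{measured}}-\sigma)/\varepsilon$.

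### C. A guarantee for ASB-II

A fixed point of ASB-II has the form $s_k^n=[w^n/p_k^n-I_k^n]^+$, where $p_k^n>0$ is the power multiplier plus the reference line price.

*Theorem 8:* On a reciprocal channel, let such an $s$ obey the caps (6). Let $s'$ be any capped allocation with $C_k(s')\le C_k(s)$ on every tone, at matched prices. For any $c_k>0$, put $\rho_k^n=c_kt_k^nI_k^n/p_k^n$, evaluated at $s$. Then

$$\sum_nw^n\big(R^n(s')-R^n(s)\big)\le\frac1\delta\sum_{k,n}w^n\big(\rho_k^n-1-\log\rho_k^n\big).$$

The proof is in Appendix C. Suppose that the power multipliers vanish and the reference line prices are matched. Then $\rho_k^n$ is the noise rise, rescaled by any convenient factor on each tone. The bound is of second order in the spread of the noise rises across lines, and it has the same form for every reference noise spectrum. This gives a partial explanation of the insensitivity to the reference line reported in [1].

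## VII. Conclusions

On reciprocal channels with matched prices and capped loading, autonomous modems can do exactly as well as a central controller. At the optimum, each modem multiplies its ASB price by its own noise rise. In the sense of Theorem 6, this law is forced and exact optimality under per-line budgets is generally impossible, although a constant gap is attainable upstream. We have not proved a gap for mixed CO/RT deployments with per-line budgets, nor convergence under asynchronous updates or approximate reciprocity.

## Appendix

Products and quotients of vectors are entrywise. An unindexed sum runs over all $k$ and $n$. The matrices $A$ and $G$ act tone by tone, so $J(s)=\sigma+As$ and $Gh=tAh$. We write $\|h_k\|^2=h_k^TG_kh_k$.

### A. Proof of Lemmas 1 and 2

The diagonal entries of $G_k$ are $t_k^nd_k^n$, so the Cauchy–Schwarz inequality gives

$$t_k^n\big((Ah)_k^n\big)^2\le d_k^n\|h_k\|^2. \tag{16}$$

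Fix $b\ge0$, $s\ge0$ and a displacement $h$. Put

$$J=J(s),\quad x=\theta(b)J,\quad r=x-s,\quad y=Ah,\quad z=y/J,$$

and let $Q=\sum t\,\theta(b)y^2=\langle xz,h\rangle$. Expanding the squares in (11) gives

$$L(b,s+h)-L(b,s)=2\langle r,h\rangle+Q-\|h\|^2. \tag{17}$$

Each $G_k$ is symmetric with nonnegative entries, and $2z^nz^m\le(z^n)^2+(z^m)^2$. Since $Gx=t(J-\sigma+Ar)$ and $Q=\sum txz^2J$, it follows that

$$\|xz\|^2\le\sum xz^2\,(Gx)=Q+\sum txz^2(Ar-\sigma). \tag{18}$$

For Lemma 1, take $b=b(s)$, so that $x=s$ and $r=0$. Then $L(b,s)=\sum tsJ-\|s\|^2=\sum t\sigma s=C(s)$. By (18), $\|xz\|^2\le(1-\eta(s))Q$. Together with $Q\le\|xz\|\,\|h\|$, this gives $Q\le(1-\eta(s))\|h\|^2$. Now (17) is (12) with the roles of the two points exchanged. The same argument applies to a single tone.

For Lemma 2, coordinates with $\bar b=0$ have $\theta=0$ throughout $\mathcal B$ and satisfy the estimates (20) and below trivially. On the others, put $\gamma=e^b-1$. By (6), $d<1/2$ and $d\gamma<1$ on $[0,\bar b]$. Moreover,

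$$\theta'=\frac{e^b}{(1+d\gamma)^2},\qquad \frac{\theta''}{\theta'}=\frac{1-d(e^b+1)}{1+d\gamma},\qquad (1+d\gamma)^2\ge4(1-d)de^b.$$

Hence

$$\theta''\ge\delta\theta'>0,\qquad 2d\theta'\le1,\qquad 2d\theta\le1,\qquad \gamma\le2\theta. \tag{19}$$

For $b\in\mathcal B$, let $\phi=\theta(b)-\theta(\hat b)$. In each coordinate,

$$\phi-\theta'(\hat b)(b-\hat b)-\delta d\phi^2\ge0. \tag{20}$$

Indeed, the left side vanishes at $b=\hat b$, and its derivative is $\theta'(b)-\theta'(\hat b)-2\delta d\theta'(b)\phi$. By (19), $|\theta'(b)-\theta'(\hat b)|\ge\delta|\phi|\ge2\delta d\theta'(b)|\phi|$. The derivative is therefore nonnegative for $b>\hat b$ and nonpositive for $b<\hat b$.

Optimality in (9) gives $\sum tJ^2\theta'(\hat b)(b-\hat b)\ge0$, so (20) implies $\sum tJ^2\phi\ge\delta\sum tdJ^2\phi^2$. Take $r=\hat s-s$, any $h$, and $y=Ah$. Dropping the nonnegative term $\sum t\theta(b)y^2$, we obtain

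$$\begin{aligned}L(b,s+h)&\ge D(s)+2\langle r,h\rangle-\|h\|^2+\sum t\,(J^2\phi+2Jy\phi)\\&\ge D(s)+2\langle r,h\rangle-\|h\|^2+\sum t\,(\delta dJ^2\phi^2+2Jy\phi)\\&\ge D(s)+2\langle r,h\rangle-\|h\|^2-\sum\frac{ty^2}{\delta d}\\&\ge D(s)+2\langle r,h\rangle-(1+N/\delta)\|h\|^2.\end{aligned}$$

The third line completes the square, and the last uses (16). Minimize over $b$ and set $h=\tau r$. Since $\tau(1+N/\delta)\le1$, (13) follows. ■

### B. Proof of Theorem 3 and Corollary 4

Write $s(i)$ for the iterates, which are nonnegative, and $r(i)=\hat s(i)-s(i)$. The map $s\mapsto\hat s$ depends on $s$ only through $J(s)$. It is continuous in $J$, because (9) has a unique minimizer on a fixed compact set.

*Step 1: a fixed point is the unique optimum.* At a fixed point $s^*$ we have $b(s^*)=\hat b\in\mathcal B$. So $s^*$ is feasible and $D(s^*)=C(s^*)$. For any feasible $s'$, Lemma 1 gives

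$$C(s^*)=D(s^*)\le L(b(s'),s^*)\le C(s')-\eta(s')\|s^*-s'\|^2.$$

Thus $s^*$ is optimal. If $s'$ is also optimal, equality holds throughout. Then $b(s')=b(s^*)$ by uniqueness in (9), and $J(s')=J(s^*)$ by (16). Since $s=\theta(b(s))J(s)$, we get $s'=s^*$.

*Step 2: a bounded subsequence yields a fixed point.* Suppose that a subsequence converges to $\bar s$. The nondecreasing sequence $D(s(i))$ then converges, so $\|r(i)\|\to0$ by Lemma 2. By continuity and (16), $J(\hat s(\bar s))=J(\bar s)$. Hence $\hat s(\bar s)$ is a fixed point. Fixed points are feasible, so this proves (c).

*Step 3: feasibility bounds the iterates.* If $s'$ is feasible, then

$$D(s(0))\le D(s(i))\le C(s')-\eta(s')\|s(i)-s'\|^2.$$

By (16), $J(s(i))$ is bounded, and therefore so is $\hat s(i)$. Each iterate is a convex combination of $s(0)$ and earlier values of $\hat s$, so the iterates are bounded. By Steps 1 and 2, the fixed point $s^*$ exists and is unique.

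*Step 4: the gap contracts.* Lemma 1 gives $\Delta\ge\eta\|h\|^2$, where $h=s^*-s$. Apply (17) and (18) at $s$ with $b=\hat b$, so that $x=\hat s$. From $\|xz-h\|^2\ge0$ we have $Q-\|h\|^2\le\|xz\|^2-Q$. Also $C(s^*)=D(s^*)\le L(\hat b,s^*)$. Hence

$$\Delta\le2\langle r,h\rangle+\sum txz^2(Ar-\sigma)\le2\langle r,h\rangle+\langle r,xz^2\rangle. \tag{21}$$

Since $0<J(s^*)/J(s)\le1/\eta$, we have $|z|\le1/\eta$. Also $xz^2=\theta(\hat b)yz$. The triangle inequality, (16) and (19) give

$$\|(xz^2)_k\|\le\frac1\eta\sum_n\sqrt{t_k^nd_k^n}\,\theta_k^n(\hat b_k^n)\,|y_k^n|\le\frac1\eta\sum_nd_k^n\theta_k^n(\hat b_k^n)\|h_k\|\le\frac N{2\eta}\|h_k\|.$$

Thus (21) implies $\Delta\le\frac{N+4}{2\eta}\|r\|\sqrt{\Delta/\eta}$, that is,

$$\|r\|^2\ge\frac{4\eta^3}{(N+4)^2}\,\Delta.$$

Lemma 2 now gives the first contraction factor. Consequently $J(s(i))\to J(s^*)$ and $\hat s(i)\to s^*$. The update $s(i+1)=(1-\tau)s(i)+\tau\hat s(i)$ then gives $s(i)\to s^*$.

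In particular, $Ar(i)\le\sigma$ for large $i$. The first inequality in (21) then gives $\Delta\le2\|r\|\sqrt{\Delta/\eta}$, so $\|r\|^2\ge\eta\Delta/4$. This completes (a) and (b).

For Corollary 4, attainment is immediate from (a). For convexity, let $s'$ and $s''$ be capped allocations, let $0<\beta<1$, and put $b=\beta b(s')+(1-\beta)b(s'')$. Take $\mathcal B=\{b\}$. Convexity of $\theta$ and Lemma 1 give

$$D(s)\le\beta C(s')+(1-\beta)C(s'')-\beta\eta(s')\|s-s'\|^2.$$

This is the type of bound used in Step 3, so a fixed point exists. It has loading $b$, and its cost equals its value of $D$, which is at most $\beta C(s')+(1-\beta)C(s'')$. ■

### C. Proof of Theorems 5 and 8

For all $s,s'\ge0$, Lemma 1 on tone $k$ gives

$$C_k(s')-C_k(s)\ge\sum_nt_k^nJ_k^n(s)^2\big[\theta_k^n(b_k^n(s'))-\theta_k^n(b_k^n(s))\big]. \tag{22}$$

For Theorem 5, we first show that in each coordinate

$$\theta(b)-\theta(b^*)\ge\theta'(b^*)(b-b^*),\qquad 0\le b\le b_{\max}. \tag{23}$$

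For $b\le b^*$, this follows from convexity on $[0,\bar b]$. For $\xi=b-b^*>0$, direct calculation gives

$$\theta(b)-\theta(b^*)=\frac{\theta'(b^*)}{(e^\xi-1)^{-1}+\omega},\qquad \omega=\frac{de^{b^*}}{1+d(e^{b^*}-1)}.$$

Now $(e^\xi-1)^{-1}\le(\xi+\xi^2/2)^{-1}=1/\xi-1/(\xi+2)$, and (14) gives $\omega\le1/(\xi+2)$. This proves (23).

The constraints in (9) are linear and the caps are slack at $s^*$. So there are multipliers $w^n\ge0$ with $tJ^2\theta'(b^*)\ge w^n$, with equality wherever $b^*>0$, and with $w^n(R^n(s^*)-R^{n,\text{target}})=0$. For any competing allocation $s'$, (22) and (23) yield

$$C(s')-C(s^*)\ge\sum_nw^n\big(R^n(s')-R^n(s^*)\big)\ge0.$$

For Theorem 8, put $b=b(s)$ and $\xi=b(s')-b$. Integrating $\theta''\ge\delta\theta'$ gives

$$\theta(b+\xi)-\theta(b)\ge\theta'(b)\,\frac{e^{\delta\xi}-1}{\delta}$$

for either sign of $\xi$. The fixed point equation gives $c_ktJ^2\theta'(b)=c_ktI(I+s)\ge w\rho$. Equality holds unless $s=0$, in which case $\xi\ge0$. Multiply (22) by $c_k$, sum over $k$, and use $\rho e^{\delta\xi}\ge1+\log\rho+\delta\xi$:

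$$0\ge\frac1\delta\sum w\rho\,(e^{\delta\xi}-1)\ge\sum w\xi-\frac1\delta\sum w\,(\rho-1-\log\rho).\qquad■$$

### D. Proof of Theorem 6

Let $s$ be a rest point on $\alpha$. If $\alpha'\in\mathcal U$ satisfies $\alpha'_ks_k=\alpha_ks_k$ for all $k$, then no measurement changes. So $s$ is a rest point on $\alpha'$ and is optimal there.

Vary only the PSDs on the shared tones. The Fritz John conditions state that some nonzero nonnegative combination of the gradients of the objective and constraints, with the usual signs, vanishes. They give a nonzero vector $(w,\lambda)\ge0$ such that, on every shared tone,

$$\frac{q_k^nI_k^n}{s_k^n}-\sum_m\alpha_k'^{\,m,n}q_k^m=\Lambda_k^n,\qquad\text{where } q_k^n=\frac{w^ns_k^n}{I_k^n(I_k^n+s_k^n)}. \tag{24}$$

Here $\Lambda_k^n=\lambda^n$ for (4), and $\Lambda_k^n=\lambda\pi_k^n$ with scalar $\lambda$ for (7). These equations are linear and homogeneous in $(w,\lambda)$, which ranges over a space $V_0$ of dimension at most $2N$.

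Call a vector of $V_0$ *aligned* on tone $k$ if $q_k=0$ in case (a), or if $\zeta^n=q_k^n/(t_k^ns_k^n)$ is independent of $n$ in case (b). For a vector that is not aligned, we construct a matrix $F$ with zero diagonal such that $Fs_k=0$ and $F^Tq_k\ne0$. Write $f_{n,m}=\mathbf e_n/s_k^n-\mathbf e_m/s_k^m$, where $\mathbf e_n$ is a unit vector.

- In case (a), relabel the lines so that $q_k^1\ne0$, and take $F=\mathbf e_1f_{2,3}^T$.
- In case (b), relabel so that $\zeta^1\ne\zeta^2$, and take $F=\operatorname{diag}(t_k)^{-1}(f_{1,2}f_{3,4}^T+f_{3,4}f_{1,2}^T)$. Adding a multiple of $F$ preserves (2), and $F^Tq_k=(\zeta^3-\zeta^4)f_{1,2}+(\zeta^1-\zeta^2)f_{3,4}\ne0$.

With $\alpha_k'=\alpha_k+\varepsilon F$, the residual of (24) is a nonconstant affine function of $\varepsilon$. The given vector therefore violates (24) for some arbitrarily small $\varepsilon$.

Assume that $\mathcal U$ is open in the relevant space, and process the shared tones in order. Let $V$ be the subspace of $V_0$ satisfying (24) on the tones already processed. If some vector of $V$ is not aligned on the next tone, perturb that tone so that this vector violates (24). This lowers the dimension of $V$. Otherwise leave the tone unchanged. Choose all perturbations small enough that the final channel lies in $\mathcal U$.

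The final $V$ contains a nonzero Fritz John vector, so the first alternative occurs at most $2N-1$ times. On every other shared tone, of which there is at least one, this vector is aligned and $\alpha_k'=\alpha_k$.

On such a tone, $q_k=0$ would force $w=0$ and then $\lambda=0$ by (24). This contradiction proves (a). In case (b), it shows that $q_k^n=c_kt_k^ns_k^n$ with $c_k>0$. The definition of $q$ gives $w^n=c_kt_k^nI_k^n(I_k^n+s_k^n)$, which is the first equation of (15). By (2), the left side of (24) equals

$$c_kt_k^n\Big(I_k^n-\sum_m\alpha_k^{n,m}s_k^m\Big)=c_kt_k^n\sigma_k^n.$$

This gives the second equation. For (7) it shows that $\lambda>0$, and we normalize $\lambda=1$. ■

### E. Proof of Theorem 7

The added constraint is convex. The assumed allocation satisfies it, because $s=(e^b-1)I\ge(e^b-1)\sigma$. So Theorem 3(a) applies, and $s^\circ$ obeys the budgets by construction.

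Fix a tone and drop its index. Let $\gamma^m$, $\theta^m$ and $\psi^m=J^m/\sigma^m$ be evaluated at $s^*$. By (3), $\alpha^{m,j}\sigma^j=\kappa\ell_{m,j}\sigma^m$ for $j\ne m$. Together with $d^m=\kappa\ell_m$, this gives

$$\psi^m=1+\kappa\sum_j\ell_{m,j}\theta^j\psi^j. \tag{25}$$

Fix $n$. For $0<l\le\ell_n$, let $S(l)=\{m:\ell_{n,m}\ge l\}$, which contains $n$. Every line in $S(l)$ contains the segment of line $n$ of length $l$ next to the root. So any two of them share a length of at least $l$. Applying (25) to the member of $S(l)$ with the smallest $\psi^m$ gives

$$\kappa\sum_{j\in S(l)}\theta^j<\frac1l.$$

Since $S(l)=S(\ell_0)$ for $l\le\ell_0$,

$$\kappa\sum_m\ell_{n,m}\theta^m=\int_0^{\ell_n}\kappa\sum_{m\in S(l)}\theta^m\,dl\le1+\log\frac{\ell_n}{\ell_0}.$$

By (19), $\gamma^m\le2\theta^m$. The noise rise of line $n$ under $s^\circ$ is therefore

$$1+\kappa\sum_{m\ne n}\ell_{n,m}\gamma^m\le M,\qquad M=3+2\log\frac{\ell_n}{\ell_0}.$$

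Its loading is at least $\log(1+\gamma^n/M)\ge b^n(s^*)-\log M$. Summing over the tones completes the proof. ■
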